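# Wavelet-Like Transforms Are Universal, up to Subpolynomial Factors, for Estimating the Largest Coefficient of an Ordered Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**—The largest Haar coefficient of a signal read in order can be computed in small space because few Haar vectors straddle any position. We prove a converse for every orthonormal basis and, more generally, every dictionary of polynomial size and condition number. For signals of length $N$, suppose a randomized algorithm estimates the largest coefficient within a factor $N^{o(1)}$, using $N^{o(1)}$ bits and passes. Then some family of vectors with $N^{o(1)}$ straddlers at each position has, on every signal, the same largest coefficient up to a factor $N^{o(1)}$. Hence one deterministic pass suffices. The model is nonuniform, and the reading order is fixed in advance. For approximation factor $\alpha$, the conversion loses a polynomial in the resources times $\exp(O(\sqrt{\log N\,\log(\alpha\log N)}))$. An example shows that this exponent is optimal up to a constant.

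**Index Terms**—Data streams, wavelets, dictionaries, derandomization, communication complexity.

## 1 Introduction

A monitor that reads a long time series often has to compare it with a library of waveforms. The library might hold spikes, oscillations, or signatures of known faults. The most basic statistic is the strength of the best match, that is, the largest inner product of the signal with a waveform. The monitor cannot store the signal, and it cannot keep a counter for every waveform.

Gilbert, Kotidis, Muthukrishnan, and Strauss [8] showed that the Haar basis escapes this difficulty. At any moment, only logarithmically many Haar vectors have begun and not yet ended. It is enough to keep their partial sums and the largest finished coefficients. The same authors showed that nearly linear space is needed when the data arrive as unordered updates.

This leaves the question of which libraries can be handled in order, and whether anything other than wavelet-like localization can make them tractable. An algorithm might hash, sample, compute nonlinear statistics, or make several passes. Also, the library itself need not be localized. Every vector of the basis $(e_i\pm e_{i+N/2})/\sqrt2$ straddles the middle of the stream, yet the largest coefficient is within a factor $\sqrt2$ of $\max_i|x_i|$.

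In that example, a localized family can stand in for the library. We prove that, up to subpolynomial factors, this is the only way a library can be tractable.

Specifically, consider a dictionary of $M$ vectors spanning $\mathbb R^N$. Suppose a randomized algorithm with $p$ passes and $S$ bits estimates its largest coefficient within a factor $\alpha$, on integer signals of the precision given in Section 3. We obtain a family with at most $r$ straddlers at each position whose largest coefficient is always within a factor $\beta$ of the dictionary's, where

$$r,\ \beta\ \le\ (pS\alpha\log M)^{O(1)}\exp\!\Big(O\big(\sqrt{\log N\,\log(\alpha\log M)}\big)\Big).$$

The method of [8] applies to this family. So for dictionaries of polynomial size and condition number, randomness, nonlinearity, and extra passes do not enlarge the class that can be handled with subpolynomial resources and approximation factor. The family is shown to exist; we do not give an efficient way to find it.

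Section 2 reviews related work, and Section 3 sets up the model. Section 4 defines localized families and lists the results we cite. Section 5 proves the easy direction and two consequences of communication lower bounds. Section 6 proves the main theorem. Section 7 shows that its loss is necessary and treats two familiar kinds of bases. Section 8 concludes.

## 2 Related Work

Guha and Harb [10] extended wavelet approximation on ordered streams to general compactly supported wavelets and to non-Euclidean error. The sketches of [8] and the Fourier sampling algorithm of [7] recover coefficients that carry a noticeable share of the signal's energy. We make no such assumption: the largest coefficient may carry only about a $1/N$ share.

The closest results are normal forms in other models. Li, Nguyen, and Woodruff [14] convert turnstile algorithms for sufficiently long streams into linear sketches. Kallaugher and Price [13] show that such conversions can fail for restricted streams. Andoni, Krauthgamer, and Razenshteyn [1] prove that a norm with small distance sketches embeds with small distortion into $\ell_{1-\epsilon}$. These theorems do not cover ordered streams, where even $\max_i|x_i|$ is trivial to compute but has no small sketch. We know of no earlier characterization of the dictionaries that are tractable in the ordered model.

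Several of our tools come from earlier work:

- Our reductions use multiparty disjointness [9], [12] and the gap $\ell_\infty$ problem [3]. Disjointness is applied to wavelets in [8]. Błasiok et al. [4] combine it with measure concentration for symmetric norms.
- Lemma 2 is a bound on a Weyl number. The triangular determinant in Lemma 3 is a classical device for comparing widths. See [16] for both.
- The game in Section 6 is a finite relative of the subspace games of Banach space theory [15], and we play it with exponential weights [2].

The main new step is Lemma 4. It removes the exceptional directions left by a communication bound, at a cost in distortion that does not depend on their number.

## 3 Ordered Streams and Coefficient Queries

### 3.1 Dictionaries

A *dictionary* is a set $\mathcal U$ of $M$ vectors, called *atoms*, that span $\mathbb R^N$. We assume $N\ge16$, and logarithms are natural. The quantity to be estimated is the norm

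$$\|x\|=\max_{u\in\mathcal U}|\langle u,x\rangle|.$$

We write $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm, and $\|\cdot\|_*$ for the norm dual to $\|\cdot\|$. Let $\kappa\ge1$ satisfy

$$\kappa^{-1}|x|_\infty\le\|x\|\le\kappa|x|_\infty\qquad\text{for all }x.$$

An orthonormal basis has $M=N$ and admits $\kappa=\sqrt N$. The condition parameter $\kappa$ affects only numerical precision.

### 3.2 Processing Model

The entries $x_1,\dots,x_N$ arrive in this order; this is the ordered aggregate model of [8]. Any other fixed order is handled by permuting coordinates. The entries are integers of magnitude at most $\kappa^2N^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

A *$(p,S,\alpha)$-algorithm*, with $p,S,\alpha\ge1$, makes $p$ passes and retains at most $S$ bits between entries. On each input, with probability at least $2/3$, it returns a number in $[\|x\|/\alpha,\ \|x\|]$.

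The model is nonuniform. Transitions may depend arbitrarily on the dictionary, the position, the pass number, and a free random string. Only the retained bits are charged.

## 4 Background

### 4.1 Localized Families

A vector *straddles* the cut after position $s$ if it has a nonzero entry at some position at most $s$ and another at some position greater than $s$. A finite family $\Phi\subset\mathbb R^N$ has *width* $r$ if each cut is straddled by at most $r$ of its members. Write $\|x\|_\Phi=\max_{\phi\in\Phi}|\langle\phi,x\rangle|$. We say that $\Phi$ *represents $\mathcal U$ with distortion $\beta$* if

$$\|x\|_\Phi\le\|x\|\le\beta\|x\|_\Phi\qquad\text{for all }x\in\mathbb R^N.$$

Assign each member of $\Phi$ to the smallest dyadic interval containing its support. Unless that interval is a single point, the vector straddles its midpoint. So a family of width $r$ has at most $r$ vectors per nontrivial dyadic interval, each supported there. This is what we mean by wavelet-like. We do not require smoothness, orthogonality, or self-similarity.

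### 4.2 Results That We Cite

**(A) Auerbach's lemma** [17]. Every $k$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. By the Hahn–Banach theorem, every $k$-dimensional subspace of a normed space is therefore the kernel of a projection of norm at most $k+1$.

**(B) The Dvoretzky–Rogers lemma** [6], [17]. Every normed space of dimension $2k$ contains $v_1,\dots,v_k$ with $\|v_j\|\ge1/2$ and $\|\sum_jc_jv_j\|\le|c|$ for all $c\in\mathbb R^k$.

**(C) Singular value inequalities** [5], [11]. If a square matrix $H$ has singular values $s_1\ge s_2\ge\cdots$, then $|\det(\mathrm{Id}+H)|\le\prod_i(1+s_i)$. If $H=H_1+H_2$ and $H_1$ has rank at most $m$, then $\sum_{i>m}s_i$ is at most the nuclear norm of $H_2$.

**(D) Multiparty disjointness** [9], [12]. Each of $t\ge2$ players holds a subset of $[m]$. Either the sets are pairwise disjoint, or one element lies in all of them and they are otherwise pairwise disjoint. Deciding which case holds takes $\Omega(m/t)$ bits of blackboard communication.

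**(E) Gap $\ell_\infty$** [3]. Two players hold $\xi,\xi'\in\{0,\dots,\Delta\}^k$, where $\Delta\ge2$. Distinguishing $|\xi-\xi'|_\infty\le1$ from $|\xi-\xi'|_\infty=\Delta$ takes $\Omega(k/\Delta^2)$ bits of communication.

Both lower bounds allow public coins and any number of rounds. By repetition, they apply to protocols that accept with probability at most $0.1$ in one case and at least $0.4$ in the other.

## 5 Sufficient and Necessary Conditions

### 5.1 Small Width Suffices

The algorithm of [8] applies to any family of small width. It keeps a running inner product for each current straddler, together with the largest finished value.

Only precision needs attention. If $\Phi$ represents $\mathcal U$ with distortion $\beta$, each entry of each $\phi\in\Phi$ has magnitude at most $\kappa$. Round the entries to the nearest multiples of $1/(2\beta\kappa N)$. Each inner product changes by at most $|x|_\infty/(4\beta\kappa)\le\|x\|/(4\beta)$. Four fifths of the computed maximum therefore lies in $[\|x\|/(2\beta),\ \|x\|]$. We obtain the following.

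**Theorem 1.** *If a family of width $r$ represents $\mathcal U$ with distortion $\beta$, then $\mathcal U$ has a deterministic $(1,S,2\beta)$-algorithm with $S=O((r+1)\log(\kappa N\beta))$.*

### 5.2 What an Algorithm Forces

From here until Theorem 6, fix a $(p,S,\alpha)$-algorithm and an integer $t$ with $2\le t\le N$. Assume

$$pS\alpha\log M\le N;\tag{1}$$

the other case will be trivial. With $C_1$ a large absolute integer constant, set

$$R=\log(600M),\qquad \Gamma=2\alpha(R+2),\qquad m=C_1pSt^2.$$

Taking the median of a constant number of copies reduces the failure probability to $1/100$. To run the algorithm on a real signal, multiply the signal by $\kappa$, round each entry, and divide the answer by $\kappa$. The rounding changes the norm being estimated by at most $1$. By (1), all signals below have norm $N^{O(1)}$, so the rounded entries are in the allowed range.

Comparing the answer with $R+2$ thus distinguishes

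$$\|x\|\le R+1\qquad\text{from}\qquad\|x\|\ge\Gamma-R.\tag{2}$$

For a sequence $y=(y^1,\dots,y^k)$ of signals, define

$$w(y)=\max_{|c|=1}\Big\|\sum_jc_jy^j\Big\|=\max_{u\in\mathcal U}\Big(\sum_j\langle u,y^j\rangle^2\Big)^{1/2}.$$

Call $y$ *$\theta$-thin* if there do not exist $m$ orthonormal vectors $c\in\mathbb R^k$ that each satisfy $\|\sum_jc_jy^j\|>\theta$.

If $y$ is $\theta$-thin, a maximal orthonormal system of such vectors spans a subspace $F\subset\mathbb R^k$ of dimension less than $m$. Every unit $c\perp F$ has $\|\sum_jc_jy^j\|\le\theta$. Equivalently,

$$(\langle u,y^j\rangle)_{j\le k}\ \text{ is within Euclidean distance }\theta\text{ of }F,\quad\text{for every }u\in\mathcal U.\tag{3}$$

Our first lemma says that signals on different intervals can reinforce one another in only a few directions. The threshold $\Gamma$ does not depend on the number of intervals.

**Lemma 2.** *Let $G$ range over at most $t$ disjoint intervals. For each $G$, let $y_G$ be a sequence of $k$ signals supported on $G$, with $w(y_G)\le V$, where $V>0$. Then the sequence $\sum_Gy_G$ is $\Gamma V$-thin.*

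**Proof.** Scale so that $V=1$, and add empty intervals until there are $t$. Suppose orthonormal vectors $c_1,\dots,c_m$ violate the conclusion. Put $v_{i,G}=\sum_j(c_i)_j\,y_G^j$. Then $\|\sum_Gv_{i,G}\|>\Gamma$ for every $i$, and Bessel's inequality gives

$$\sum_{i=1}^m\langle u,v_{i,G}\rangle^2\le1\qquad\text{for all }u,G.\tag{4}$$

We solve problem (D) with one player per interval. The players publicly draw a uniform permutation $\pi$ of $[m]$ and independent uniform signs $\varepsilon_i$. Player $G$, holding the set $A_G$, supplies

$$\sum_{i\in A_G}\varepsilon_iv_{\pi(i),G}$$

on $G$. The signal is zero elsewhere. Simulating the algorithm takes $O(ptS)$ bits of communication.

Let $z$ be the contribution of the elements $i$ that have exactly one owner, denoted $G(i)$. Fix an atom $u$, and put $b_i=\langle u,v_{\pi(i),G(i)}\rangle$ for these elements. By (4), $|b_i|\le1$, and for any set $A$ of $\ell$ such elements,

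$$\mathbb E\prod_{i\in A}b_i^2\le\frac1{m(m-1)\cdots(m-\ell+1)}.$$

Since $\cosh b\le1+b^2$ for $|b|\le1$,

$$\mathbb E\,e^{\pm\langle u,z\rangle}\le\mathbb E\prod_i(1+b_i^2)\le\sum_{\ell=0}^m\frac1{\ell!}\le e.$$

Markov's inequality and a union bound give $\Pr[\|z\|>R]\le2eMe^{-R}<1/100$.

If the sets are disjoint, the signal is $z$. Otherwise it is $z$ plus a vector of norm greater than $\Gamma$. By (2), the protocol solves (D). Hence $m=O(pSt^2)$, which is false when $C_1$ is large enough. □

Let $P_I$ be the map that zeroes all coordinates outside an interval $I$, and let $X_I$ be its range. Applying $P_I$ can increase the norm greatly, because it can destroy cancellation. Our second lemma shows that a correction of low rank repairs this.

**Lemma 3.** *There is $D=(pS\alpha\log M)^{O(1)}$, with $D\ge1$, such that every interval $I$ has a linear map $T_I:\mathbb R^N\to X_I$ satisfying*

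$$T_I=T_IP_I,\qquad\operatorname{rank}(P_I-T_I)\le D,\qquad\|T_Ix\|\le D\|x\|\ \text{ for all }x.$$

**Proof.** Write $P=P_I$. With $C_2$ a large absolute integer constant, put

$$\Delta=\lceil2\Gamma\rceil,\qquad k=C_2pS\Delta^2,\qquad \nu=4k,\qquad D_0=\Delta\nu^3.$$

Start with $F_0=\{0\}$. For $j=1,\dots,\nu$, choose $x^j$ in the unit ball of $\|\cdot\|$ to maximize the distance $\delta_j$, in this norm, from $Px^j$ to $F_{j-1}$. Let $F_j=F_{j-1}+\mathbb R\,Px^j$.

Suppose some $\delta_j\le D_0$. By (A), there is a projection $\Pi$ of $X_I$ with kernel $F_{j-1}$ and norm at most $\nu$. Then $T_I=\Pi P$ has norm at most $\nu D_0$, and $P-T_I$ has range in $F_{j-1}$. The lemma follows with $D=\nu D_0$.

It remains to rule out the case in which every $\delta_j>D_0$. Choose $\psi_i$ with $\|\psi_i\|_*=1$ that vanishes on $F_{i-1}$ and satisfies $\langle\psi_i,Px^i\rangle=\delta_i$. The matrix

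$$H_{ij}=\langle\psi_i,Px^j\rangle/\delta_i$$

is triangular with unit diagonal. By the maximality of $\delta_i$, its entries have magnitude at most $1$. Its singular values are therefore at most $\nu$ and have product $1$, so at least $\nu/2$ of them are at least $1/\nu$.

Thus $|Hc|\ge|c|/\nu$ on a subspace of dimension $2k$. For $c$ in that subspace and $z=\sum_jc_jx^j$,

$$\|Pz\|\ge D_0|Hc|_\infty\ge D_0\nu^{-3/2}|c|\ge D_0\nu^{-2}\|z\|.$$

In particular, these vectors $Pz$ form a space of dimension $2k$. Apply (B) to it. We get vectors $v_j=Pz_j$, for $j\le k$, with the properties in (B) and with $\|z_j\|\le\nu^2/D_0$.

We now solve problem (E). Using public random signs, the first player supplies $\sum_j\varepsilon_j\xi_jz_j$ on $I$, and the second supplies $\sum_j\varepsilon_j\xi'_jz_j$ off $I$. The signal is

$$\sum_j\varepsilon_j(\xi_j-\xi'_j)v_j+\sum_j\varepsilon_j\xi'_jz_j.$$

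The second sum has norm at most $k\Delta\nu^2/D_0\le1$.

Suppose $|\xi-\xi'|_\infty\le1$. By (B), the inner product of any atom with the first sum is a random signed sum whose squared coefficients total at most $1$. Its exponential moment is at most $e$. As in Lemma 2, the first sum has norm at most $R$ with probability at least $0.99$.

Suppose instead that $|\xi_j-\xi'_j|=\Delta$ for some $j$, and fix all other signs. By the triangle inequality, at least one choice of $\varepsilon_j$ gives the first sum norm at least $\Delta\|v_j\|\ge\Gamma$.

By (2), the acceptance probabilities in the two cases are at most $0.02$ and at least $0.49$. The protocol uses $O(pS)$ bits, which contradicts (E) when $C_2$ is large enough. □

## 6 From Algorithms to Localized Families

### 6.1 Outline of the Construction

Let $L$ be a positive integer with $t^L\ge N$. Build a tree of intervals with root $[N]$ by splitting each interval $I$ of more than one point into $\min(t,|I|)$ nearly equal parts. The tree has height at most $L$. We will attach a few linear functionals to each node.

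Lemma 2 bounds a sequence of signals at a node in terms of its children, with a loss of $\Gamma$, but it leaves up to $m$ exceptional directions. These directions depend on the sequence, so we cannot simply attach them to the node. Nor can we pay a power of $m$ at each level, since $m^L\ge N^2$.

Instead, we consider a game. An opponent presents signals one at a time, and we impose a few linear constraints before each move. We show that suitable constraints eliminate the exceptional directions at a cost of $O(\sqrt{\log M})$, *without shortening the game*. This can be repeated at every level. The constraints imposed before the first move then define the localized family.

### 6.2 Details of the Construction

With $C_3$ a large absolute constant, chosen after $C_1$, put

$$E=4\log M,\qquad h=C_3m,\qquad K=\lceil hE\rceil+1,\qquad n=mK.$$

#### 6.2.1 The Game

Fix a node $I$. A *test* assigns a signal $y_J\in X_J$ to each node $J$ of the subtree rooted at $I$, in such a way that

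$$\Big\|y_J-\sum_{G\text{ child of }J}y_G\Big\|\le1\qquad\text{for every }J.\tag{5}$$

At a leaf the sum is empty.

A *constraint of size $q$* assigns to each such $J$ a space of linear functionals of dimension at most $q$. A test *obeys* the constraint if, for every $J$, these functionals vanish on $y_J$. The zero test obeys every constraint. Constraints can be combined, and their sizes then add.

A *strategy of length $\ell$ and size $q$* assigns a constraint of size $q$ to every sequence of fewer than $\ell$ tests. A *play* is a sequence of at most $\ell$ tests, each obeying the constraint assigned to its predecessors. When we apply $w$ or thinness to a sequence of tests, we mean the sequence of its top signals $y_I$. A strategy *has value $V$* if every play has $w\le V$.

#### 6.2.2 Removing the Exceptional Directions

**Lemma 4.** *Let $\theta>0$. Suppose a strategy $\sigma$ has length $n$ and size $q$, and all its plays are $\theta$-thin. Then there is a strategy of length $n$, size $2q+n$, and value $100\theta\sqrt E$.*

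**Proof.** *Step 1: A strategy for short games.* Call a block of $K$ tests *large* if it has $w>\theta$. No play of $\sigma$ consists of $m$ large blocks. Otherwise their witnessing unit vectors would have disjoint supports and would contradict thinness.

Among plays consisting entirely of large blocks, fix one with the most blocks; it may be empty. At least $K$ moves remain after it. Let $\sigma'$ be the strategy of length $K$ that continues $\sigma$ from this play.

Then $\sigma'$ has value $\theta$. Indeed, a play of $\sigma'$ with $w>\theta$, padded with zero tests, would supply one more large block.

*Step 2: The new strategy.* For a sequence of tests with top signals $y^1,y^2,\dots$, define

$$a_{u,j}=\frac{\langle u,y^j\rangle}{100\theta},\qquad \mathcal E_j(u)=\sum_{i\le j}a_{u,i}^2,\qquad Z_j=\sum_{u\in\mathcal U}e^{\mathcal E_j(u)},$$

$$\mu_j(u)=\frac{e^{\mathcal E_{j-1}(u)}}{Z_{j-1}},\qquad d_j=\sum_u\mu_j(u)\,a_{u,j}^2.$$

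The probability distribution $\mu_j$ is known before move $j$. Call move $j$ *heavy* if $d_j>1/h$, and *light* otherwise.

Before move $j$, we impose three constraints:

1. The constraint that $\sigma$ assigns to all previous moves.
2. The constraint that $\sigma'$ assigns to the subsequence of previous heavy moves, provided there are fewer than $K$ of them.
3. At the node $I$, the conditions

$$\sum_u\mu_j(u)\,a_{u,j}\,a_{u,i}=0\qquad\text{for all }i<j.\tag{6}$$

The conditions (6) are linear in $y^j$, so the total size is at most $2q+n$.

We must show that $\mathcal E_j(u)\le E$ throughout every play. Suppose this first fails at move $k$. From now on, consider only the first $k$ moves.

*Step 3: The light moves contribute substantially.* Jensen's inequality gives $\log(Z_j/Z_{j-1})\ge d_j$. Since $Z_0=M$ and $Z_{k-1}\le Me^E$, at most $hE<K$ moves before $k$ are heavy. The second constraint was therefore in force at every move.

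It follows that each move, appended to the heavy moves before it, forms a play of $\sigma'$. Hence, for all $u$ and $j$,

$$|a_{u,j}|\le1,\qquad\sum_{i\text{ heavy}}a_{u,i}^2\le1.\tag{7}$$

Consequently,

$$\mathcal E_k(u)\le E+1,\qquad\sum_jd_j\le\log(Z_k/Z_0)\le E+1.\tag{8}$$

Define $Z'_j$ and $\mu'_j$ like $Z_j$ and $\mu_j$, but counting only light moves in the exponents. By (7), $\mu'_j(u)\le e\,\mu_j(u)$. For a light move $j$, the inequality $e^s-1\le2s$ on $[0,1]$ gives

$$\log(Z'_j/Z'_{j-1})\le2\sum_u\mu'_j(u)\,a_{u,j}^2\le6d_j.$$

Heavy moves do not change $Z'$. Some atom has $\mathcal E_k(u)>E$, so $Z'_k\ge e^{E-1}$ by (7). Therefore

$$\sum_{j\text{ light}}d_j\ge\frac{E-1-\log M}{6}\ge\frac E{12}.\tag{9}$$

*Step 4: A determinant is large.* Define the $k\times k$ matrix

$$H_{ji}=\sum_u\mu_j(u)\,a_{u,j}\,a_{u,i}.$$

By (6), it is triangular, with diagonal entries $d_j\ge0$. Since $\log(1+s)\ge s/2$ on $[0,1]$, inequality (9) yields

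$$\log\det(\mathrm{Id}+hH)=\sum_j\log(1+hd_j)\ge\frac{hE}{24}.\tag{10}$$

*Step 5: The same determinant is small.* Write $H=\sum_uf_ua_u^{T}$, where $a_u=(a_{u,j})_j$ and $f_u=(\mu_j(u)a_{u,j})_j$. We first bound $\sum_u|f_u|$.

The unnormalized weights never decrease, so

$$\sum_u\big(\mu_{j+1}(u)-\mu_j(u)\big)_+\le\frac{Z_j-Z_{j-1}}{Z_j}\le\log\frac{Z_j}{Z_{j-1}}.$$

Summing over $j<k$ gives $\sum_u\max_{j\le k}\mu_j(u)\le E+1$. By the Cauchy–Schwarz inequality and (8),

$$\sum_u|f_u|\le\Big(\sum_u\max_j\mu_j(u)\Big)^{1/2}\Big(\sum_jd_j\Big)^{1/2}\le E+1.$$

Since $|a_u|\le\sqrt{E+1}$, every singular value of $H$ is at most $(E+1)^{3/2}$.

The first constraint makes our sequence a play of $\sigma$, so it is $\theta$-thin. By (3), all the vectors $a_u$ lie within distance $1/100$ of one subspace of dimension less than $m$. Split each $a_u$ into its projection on that subspace and a remainder. This gives $H=H_1+H_2$, where $H_1$ has rank less than $m$ and $H_2$ has nuclear norm at most $(E+1)/100\le E/50$. By (C),

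$$\log\det(\mathrm{Id}+hH)\le m\log\!\big(1+h(E+1)^{3/2}\big)+\frac{hE}{50}.\tag{11}$$

Together, (10) and (11) imply

$$\frac{C_3E}{50}\le\log\!\big(1+C_3m(E+1)^{3/2}\big).$$

By (1), $m\le C_1N^3\le C_1M^3$. The right side is thus at most $\log C_3+O(\log M)$, while $E=4\log M$. This is a contradiction when $C_3$ is large enough. □

#### 6.2.3 Climbing the Tree

**Lemma 5.** *Every node of height at most $\ell$ has a strategy of length $n$, size $(2^\ell-1)n$, and value*

$$V_\ell=\sqrt n\,\big(200\,\Gamma\sqrt E\big)^\ell.$$

**Proof.** At a leaf, (5) gives $w\le\sqrt n$ without any constraints. Now consider an internal node $I$ whose children have height at most $\ell$. Run their strategies side by side. Their subtrees are disjoint, so the size is still $(2^\ell-1)n$.

In every play, each child $G$ has $w(y_G)\le V_\ell$. By Lemma 2, the sequence $\sum_Gy_G$ is $\Gamma V_\ell$-thin. By (5),

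$$w\Big(y_I-\sum_Gy_G\Big)\le\sqrt n\le\Gamma V_\ell.$$

So the play is $2\Gamma V_\ell$-thin. Lemma 4 now gives the required strategy for height $\ell+1$. □

#### 6.2.4 The Localized Family

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $\mathcal U$ be a dictionary of $M$ atoms spanning $\mathbb R^N$ that has a $(p,S,\alpha)$-algorithm in the model of Section 3. Then a family of width $r$ represents $\mathcal U$ with distortion $\beta$, where*

$$r,\ \beta\ \le\ (pS\alpha\log M)^C\exp\!\Big(C\sqrt{\log N\,\log(\alpha\log M)}\Big).$$

**Proof.** If (1) fails, take an Auerbach basis of the dual space. Its width and distortion are at most $N$, which is within the claimed bound. So assume (1), and put

$$\lambda=\log(\alpha\log M),\qquad L=\Big\lceil\sqrt{(\log N)/\lambda}\,\Big\rceil,\qquad t=\lceil N^{1/L}\rceil.$$

*Construction.* Take the maps $T_I$ from Lemma 3, choosing the identity at the root. Define

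$$Q_I=T_I-\sum_{G\text{ child of }I}T_G.$$

At an internal node, $P_I=\sum_GP_G$, so $Q_I$ has rank at most $(t+1)D$. At a leaf, its rank is at most $1$.

Take the strategy for the root from Lemma 5. Let $\mathcal C_I$ be the space of functionals that it assigns to $I$ before the first move. Let $W_I$ be the span of

- the functionals $\psi\circ T_I$ with $\psi\in\mathcal C_I$, and
- the functionals $\psi\circ Q_I$ with $\psi$ arbitrary.

All of these are supported on $I$, and

$$\dim W_I\le r_0:=2^Ln+(t+1)D.$$

Choose an Auerbach basis of each $W_I$ in the norm $\|\cdot\|_*$, and let $\Phi$ be the union of these bases. Its members have dual norm one, so $\|x\|_\Phi\le\|x\|$. Each cut is interior to at most $L$ nodes, so $\Phi$ has width $Lr_0$.

*Distortion.* Suppose $\|x\|_\Phi\le1$. By the Auerbach property, $|\psi(x)|\le r_0\|\psi\|_*$ for all $\psi\in W_I$. The Hahn–Banach theorem supplies $z_I\in\mathbb R^N$ such that

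$$\|z_I\|\le r_0,\qquad\psi(z_I)=\psi(x)\quad\text{for all }\psi\in W_I.$$

Set $y_I=T_I(x-z_I)\in X_I$. By the definition of $W_I$, the functionals in $\mathcal C_I$ vanish on $y_I$, and $Q_Ix=Q_Iz_I$. The latter identity gives

$$y_I-\sum_Gy_G=Q_Iz_I-T_Iz_I+\sum_GT_Gz_G=\sum_GT_G(z_G-z_I).$$

This vector has norm at most $2tDr_0$.

Dividing all the $y_I$ by $2tDr_0$ therefore produces a test that obeys the first constraint. It is a play with one move, so its top signal has norm at most $V_L$. At the root, $y_{[N]}=x-z_{[N]}$. Hence

$$\|x\|\le r_0+2tDr_0V_L,$$

and the right side bounds the distortion.

*Parameters.* We have $\lambda\ge1$ and

$$t\le2e^{\sqrt{\lambda\log N}},\qquad\lambda L\le\lambda+\sqrt{\lambda\log N},$$

$$n=O\big((pS)^2t^4\log M\big),\qquad V_L=\sqrt n\,e^{O(\lambda L)}.$$

Substituting these estimates into the width and distortion proves the theorem. □

Theorems 1 and 6 together give the characterization.

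**Corollary 7.** *Consider a sequence of dictionaries with $N\to\infty$, $\kappa=N^{O(1)}$, and $\log M=N^{o(1)}$, for example any sequence of orthonormal bases. In the model of Section 3, the following are equivalent.*

1. *They have randomized $(p,S,\alpha)$-algorithms with $p,S,\alpha=N^{o(1)}$.*
2. *They are represented by families of width $N^{o(1)}$ with distortion $N^{o(1)}$.*
3. *They have deterministic $(1,S,\alpha)$-algorithms with $S,\alpha=N^{o(1)}$.*

## 7 Examples

### 7.1 The Loss Is Necessary

One might hope that Theorem 6 holds with only its polynomial factor. The next example rules this out. Random sampling can outperform every localized family by a superpolylogarithmic amount.

**Theorem 8.** *For all integers $a\ge2$ and $L\ge1$, put*

$$k=a^L,\qquad t=4ak,\qquad N=kt^L,\qquad\alpha=2a.$$

*There is a dictionary with $M\le2N$ and $\kappa\le N$ that has a $(1,O(\log^2N),\alpha)$-algorithm, but for which every representing family satisfies*

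$$\max(r,\beta)\ge\frac k4\ge\frac14\exp\sqrt{\frac{\log N\,\log\alpha}{10}}.$$

**Proof.** The signal consists of $t^L$ time steps, each with $k$ channels, and it is read one time step after another. A *window of level $j$*, for $0\le j\le L$, is an aligned block of $t^j$ time steps. For each such window and each channel, include the atom that computes $a^j$ times the channel's average over the window. Then $M\le2N$ and $|x|_\infty\le\|x\|\le k|x|_\infty$.

*The algorithm.* Evaluate every atom of level zero. For each other window, independently choose one random channel and evaluate its atom. Return the largest magnitude seen. Only one window per level is open at a time, so the space is $O(\log^2N)$. The answer never exceeds $\|x\|$.

If the norm is attained at level zero, the answer is exact. Otherwise, consider a window and a channel that attain it. That channel's coefficients on the $t$ child windows have magnitudes at most $\|x\|$, and their average has magnitude $\|x\|/a$. So at least $t/(2a)=2k$ of them have magnitude at least $\|x\|/(2a)$. The algorithm misses all of these with probability at most $(1-1/k)^{2k}<1/3$.

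*The lower bound.* Let $\Phi$ be a representing family of width $r\le k/4$. For a time step $\tau$, at most $2r$ members of $\Phi$ meet $\tau$ without being contained in it. Let $\Pi_\tau$ be the orthogonal projection of $\mathbb R^k$ onto the orthogonal complement of their restrictions to $\tau$. Its trace is at least $k/2$. Hence, for some channel $i$, the average of $(\Pi_\tau)_{ii}$ over all $\tau$ is at least $1/2$.

Let $x$ equal $\Pi_\tau e_i$ on each time step $\tau$. The level-$L$ atom of channel $i$ shows that $\|x\|\ge k/2$.

A member of $\Phi$ that meets several time steps is orthogonal to $x$. A member $\phi$ contained in one time step $\tau$ satisfies $|\langle\phi,x\rangle|\le\|P_\tau x\|\le1$, because $|x|_\infty\le1$ and $a\le t$. Thus $\|x\|_\Phi\le1$, and $\beta\ge k/2$.

Finally, $\log N\le5L^2\log a$ and $\log\alpha\le2\log a$, which give the second inequality. □

Taking $a$ large relative to $L$ makes $\alpha\ge\log N$. For these dictionaries, Theorems 6 and 8 agree up to the constant in the exponent.

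### 7.2 Fourier-Type and Two-Dimensional Bases

For particular bases, Lemma 2 gives explicit bounds that hold for every reading order.

**Corollary 9.** *For every fixed reading order, a $(p,S,\alpha)$-algorithm must satisfy:*

1. *$pS=\Omega\big(N/(\alpha\log N)^4\big)$ for any orthonormal basis with entries of magnitude at most $\sqrt{2/N}$, such as the real Fourier, cosine, and Walsh bases.*
2. *$pS=\Omega\big(\sqrt N/(\alpha\log N)^8\big)$ for the tensor product Haar basis on an $s\times s$ image, where $N=s^2$ and $s$ is a power of two.*

**Proof.** Both bounds are trivial if (1) fails or if the value of $t$ chosen below exceeds $N$. Otherwise, divide the stream into $t$ intervals of length at most $2N/t$.

For the first bound, take $t=\lceil5\Gamma^2\rceil$, and let $y$ list the $N$ basis vectors. By Parseval's identity, the restriction of $y$ to each interval has $w\le2/\sqrt t$. Each basis vector has norm $1>2\Gamma/\sqrt t$. Lemma 2 therefore gives $N<m=O(pS\Gamma^4)$.

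For the second bound, put $\eta=1/(9\Gamma)$ and $t=\lceil8/\eta^4\rceil$. The image has $s/2$ horizontal strips of two rows each and $s/2$ vertical strips of two columns each. Every strip is the support of an atom whose nonzero entries have magnitude $(2s)^{-1/2}$.

Call an interval *dense* in a strip if it contains more than an $\eta^2$ fraction of the strip's cells. An interval is dense in at most $s/(t\eta^2)$ strips of each direction. So the number of cells whose interval is dense in both of their strips is at most

$$t\cdot4\Big(\frac s{t\eta^2}\Big)^2\le\frac N2.$$

Thus, in one of the two directions, at least $N/4$ cells belong to an interval that is not dense in their strip. Call these cells *sparse*. At least $s/16$ strips of that direction have at least one eighth of their cells sparse.

For each such strip, restrict its atom to the sparse cells. Each resulting signal has norm at least $1/8>\Gamma\eta$. On any one interval, these signals have disjoint supports and Euclidean norms at most $\eta$, so $w\le\eta$ there. Lemma 2 gives $s/16<m=O(pS\Gamma^8)$. □

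In row order, the tensor product Haar basis has width $O(\sqrt N\log N)$, and every basis has width at most $N$. By Theorem 1, both bounds are therefore tight up to polylogarithmic factors for the best reading order, when $2\le\alpha\le\log^{O(1)}N$.

## 8 Conclusions

For dictionaries of polynomial size and condition number, we have characterized when the largest coefficient of an ordered stream can be estimated with subpolynomial space, passes, and approximation factor. This happens exactly when a wavelet-like family can replace the dictionary up to subpolynomial factors. In that case, the deterministic straddler algorithm of [8] already suffices.

Three questions remain open. First, the algorithm in Theorem 8 is itself a random family of small width, and such random families might be universal with only a polynomial loss. Second, the loss in Theorem 6 might be smaller for deterministic algorithms or for orthonormal bases, neither of which Theorem 8 covers. Third, it would be useful to compute a nearly optimal localized family efficiently from the dictionary.
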